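\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,geometry,natbib}

\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Consensus Mechanisms Against Bribery:\\ An Exact Formula and a Square-Root Law for Forks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The nodes of a blockchain may know which block is true when the protocol cannot verify it. We ask how well any mechanism can protect that truth from an attacker who commits to private instructions and non-negative bribes and selects among equilibria. For every finite environment with at least two risk-neutral nodes who know the state, we give an exact formula for the lowest worst-case profit to which such an attacker can be held. The formula covers all finite mechanisms, with any number of stages and unrestricted transfers, and one round of votes and forecasts comes arbitrarily close to it. When one of two chains must be confirmed and each of $n$ nodes values the true chain at $v$, it yields a square-root law: the attacker's profit can be held to a vanishing share of its prize if and only if the prize is $o(v\sqrt n)$. This order is reached by a mechanism with two-bit messages and small fines. With informed nodes and no attacker, that mechanism is dominance solvable, confirms the truth and fines nobody. Its security survives when a quarter of the nodes are misinformed and the attacker owns nodes, provided that on the order of $\sqrt n$ informed nodes remain independent.
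\end{abstract}

\newpage

\section{Introduction}

Proof of stake blockchains can punish misconduct that leaves evidence, such as signing two conflicting blocks. Much misconduct leaves none. The code cannot see whether a transaction was waiting in the mempool, or which of two valid chains was published first. The nodes can see these things, and the protocol has to rely on what they say.

\citet{gh} proposed treating this as a problem of mechanism design. Since nodes share knowledge of the truth and have posted stakes, a protocol can ask for reports and fine disagreement. Their mechanisms consult two nodes at a time, and they calculate how large a share of the network an attacker with prize $\theta$ needs in order to defeat them. The calculations suggest that security is a design parameter, which can be raised by raising the fine.

Those calculations take the attacking coalition as given. An attacker can also recruit, and the technology that commits a protocol to its fines can commit an attacker to its bribes. This is a serious threat even when every node prefers the truth. A node that expects a false block to be confirmed whatever it does will support that block for next to nothing (\citealp{dalbo,buterin}). As we explain below, this defeats both ordinary voting and the simultaneous report mechanism of Gans and Holden.

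This paper asks how much security the \textit{best} mechanism can provide. The designer may use any finite game, with any number of stages, lotteries, and fines or rewards of any size. The attacker may send correlated private instructions, promise non-negative payments that depend on play, and select the equilibrium. Nodes are risk neutral and know the state, which the mechanism never observes.

Our main result, Proposition \ref{main}, solves this problem in every finite environment with at least two nodes. Let $u_i(x,\omega)$ be the payoff of node $i$ from outcome $x$ in state $\omega$, let $u_0$ be that of the attacker, and write $u_i(x,p)$ for the average under a distribution $p$ over states. The infimum over mechanisms of the attacker's worst-case profit is
\begin{equation}\label{intro}
\max_{p}\ \E\,\min_{x}\Big\{u_0(x,p)-\sum_{i=1}^n\big[u_i(x,\xi_i)-u_i(x,p)\big]\Big\},
\end{equation}
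where $\xi_1,\dots,\xi_n$ are drawn independently from $p$. Fines do not appear. What the designer can use against the attacker is the sampling fluctuation in the nodes' total payoff, although the nodes themselves have no private information.

The formula has a sharp consequence for forks. Suppose one of two chains must be confirmed and each of $n$ nodes values the true chain at $v$. The community values the truth at $nv$, and ordinary voting defends it at a price of zero. The best attainable price has order $v\sqrt n$. In particular, the highest cost that mechanisms can attach to making the ledger no better than a coin toss is asymptotically $v\sqrt{n/2\pi}$. No schedule of escalating fines improves on this. The formula also shows the limits of burning disputed tokens, and shows that security becomes linear in $n$ if nodes can be given separate personal stakes in the truth.

The mechanisms that approach (\ref{intro}) depend on the environment and use large transfers. For forks we also give a simple one. Each node sends a vote and a one-bit forecast, and a dispute is occasionally settled by comparing the votes with the forecasts. Small bets on the forecasts keep this comparison close, so that nodes remain pivotal. This mechanism has the properties Gans and Holden sought: with informed nodes and no attacker, the truth is the unique equilibrium outcome and no fines are paid. It also attains the order $v\sqrt n$. It does so even if a quarter of the nodes are misinformed and the attacker owns a majority, so long as enough informed nodes, on the order of $\sqrt n$, stay independent.

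Our attacker is the interested party of \citet{mt}, who study the cost of steering a \textit{given} game with non-negative payments; see also \citet{eosw} and \citet{so}. \citet{dalbo}, \citet{lm} and \citet{kkz} study bribery within particular families of voting rules and protocols. Stronger guarantees are available when misconduct is provable (\citealp{blr}), when reports can be scored against a later event (\citealp{wyp}), or when the task is to raise an alert (\citealp{mbej}). Implementation theory shows when unverifiable information can be extracted in the absence of a briber (\citealp{maskin,mr,am,chksw}), including with faulty players (\citealp{eliaz}) and in correlated equilibrium (\citealp{bcs}). We know of no earlier result that determines, over all mechanisms, how costly it can be made to corrupt that information.

We borrow several ideas. The use of stationary distributions of deviation plans comes from \citet{hs}, \citet{nm} and \citet{myerson}, and \citet{bd} use related duality arguments to design informationally robust mechanisms. Square-root bounds on influence go back to \citet{penrose}; see also \citet{as}. They assume independent votes or signals, whereas our attacker is free to correlate play. Comparing votes with forecasts is the idea behind the `surprisingly popular' rule of \citet{psm}, which serves there to aggregate dispersed information.

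Section 2 sets out the model and Section 3 proves the formula. Section 4 applies it to forks and blocks, Section 5 presents the two-bit mechanism, and Section 6 concludes.

\section{Mechanisms and Attacks}

\subsection{The Environment}

There are $n\ge2$ nodes, a finite set $\Omega$ of states and a finite set $X$ of outcomes. The state $\omega$ is common knowledge among the nodes and the attacker. Node $i$ receives $u_i(x,\omega)$ plus money. The attacker receives $u_0(x,\omega)$ less what it pays out. These functions are extended linearly to lotteries over outcomes and to distributions over states.

A \textit{mechanism} $\Gamma$ is a finite extensive game form with perfect recall, possibly with chance moves. Each terminal history specifies an outcome and a transfer, of either sign, to each node. Let $M_i$ be the set of pure strategies of node $i$. A profile $m\in M=\prod_iM_i$ produces a lottery $g(m)$ and expected transfers $t_i(m)$. Write
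\[
U_i^\omega(m)=u_i(g(m),\omega)+t_i(m).
\]
Like Gans and Holden, we assume that messages reach the mechanism and that its code, including its randomization, is carried out faithfully.

An \textit{attack} in state $\omega$ has three steps:
\begin{enumerate}
\item The attacker commits to a joint distribution of finitely many private signals and to payments $b_i\ge0$. Payments may depend on the signals and on the terminal history.
\item Each node observes its own signal.
\item The nodes play an equilibrium of the resulting game, chosen by the attacker.
\end{enumerate}
Let $\Pi_\omega(\Gamma)$ be the supremum of $\E[u_0(x,\omega)-\sum_ib_i]$ over attacks. The object of interest is
\[
\Pi^*=\inf_\Gamma\max_\omega\Pi_\omega(\Gamma).
\]
Our guarantees hold in every Bayes--Nash equilibrium, while the attacks we construct are sequential equilibria. Either concept therefore gives the same value.

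\subsection{The Cost of an Attack}

A \textit{deviation plan} for node $i$ is a map $\phi_i:M_i\to\Delta(M_i)$. Its \textit{gain} at $m$ is $U_i^\omega(\phi_i(m_i),m_{-i})-U_i^\omega(m)$. For $\mu\in\Delta(M)$, the \textit{regret} $r_i^\omega(\mu)$ is the largest expected gain of a plan when $m\sim\mu$. The following preliminary result adapts the reasoning of \citet{mt} to our setting.

\begin{proposition}\label{cost}
An attack that induces $\mu$ pays each node $i$ at least $r_i^\omega(\mu)$ in expectation. Every $\mu$ with full support is induced, in a sequential equilibrium, by an attack that pays exactly these amounts. Consequently,
\begin{align}
\Pi_\omega(\Gamma)&=\max_\mu\Big\{\E_\mu u_0(g(m),\omega)-\sum_ir_i^\omega(\mu)\Big\}\label{primal}\\
&=\min_{\phi}\max_m\Big\{u_0(g(m),\omega)-\sum_i\big[U_i^\omega(\phi_i(m_i),m_{-i})-U_i^\omega(m)\big]\Big\}.\label{dual}
\end{align}
\end{proposition}

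\begin{proof}
A node can always apply a deviation plan to its equilibrium strategy, and at worst it forfeits its bribe. Its expected bribe is thus at least the plan's expected gain.

Now let $\mu$ have full support. Draw $m\sim\mu$ and tell node $i$ only $m_i$. Given $m_i$ and obedience by the others, node $i$ faces a finite decision problem with perfect recall. Each of its information sets $h$ has positive probability when its own moves lead there, so Bayes' rule determines its belief at $h$. Let $V(h)$ be the highest expected payoff, excluding bribes, that it can obtain from $h$. Let $Q(h,\alpha)$ be the highest such payoff after action $\alpha$. Promise it $V(h)-Q(h,m_i(h))\ge0$ for each $h$ on the realized path at which it obeys.

Under any continuation strategy from $h$, its expected payoff excluding bribes is $V(h)$ minus the expected sum of the losses $V(h')-Q(h',\alpha')$ over its remaining moves. The promises refund the losses from obedient moves and no others. Apart from bribes already earned, no continuation yields more than $V(h)$, and obedience yields exactly $V(h)$. Obedience is therefore a sequential equilibrium. The expected bribe is the gap between the best and the obedient payoff, averaged over $m_i$, which is $r_i^\omega(\mu)$.

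Regret is continuous in $\mu$, so (\ref{primal}) follows. The expectation under $\mu$ of the expression in braces in (\ref{dual}) is affine in $\mu$ and in $\phi=(\phi_i)_i$. The minimax theorem then gives (\ref{dual}).
\end{proof}

If a false block is confirmed at some profile from which no node gains by deviating, the attacker can thus take essentially its whole prize. Unanimous support for a false block is such a profile under any voting rule that ignores a single dissenter and does not reward dissent. The same holds in the simultaneous report mechanism of Gans and Holden, with $n\ge4$ and finitely many messages. Instruct every node always to name the same false block. A node that refuses is fined, and the block is confirmed anyway, by the next pair if necessary. Their uniqueness argument relies, as they point out, on nodes being unable to coordinate on a false block. An attacker supplies that coordination.

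\section{The Best Possible Mechanism}

For $p\in\Delta(\Omega)$ and $a\in\Omega^n$, define
\[
W(x;p,a)=u_0(x,p)-\sum_i\big[u_i(x,a_i)-u_i(x,p)\big],\qquad
\Psi(p)=\E\min_{x\in X}W(x;p,\xi),
\]
where $\xi=(\xi_1,\dots,\xi_n)$ has independent coordinates with law $p$. The function $\Psi$ is continuous, and its maximum is (\ref{intro}).

\subsection{A Vote-and-Forecast Mechanism}

Think of $a$ as the votes and of $p$ as a forecast of them. We would like to choose an outcome that minimizes $W$, and to do so smoothly. Fix $\beta>0$ and let $\gamma(p,a)$ be the lottery that gives $x$ probability proportional to $e^{-\beta W(x;p,a)}$. Its expected score exceeds $\min_xW(x;p,a)$ by at most $\beta^{-1}\ln|X|$.

The transfers are built from the function
\[
J(p;\omega,a)=u_0(\gamma(p,a),\omega)-\sum_i\big[u_i(\gamma(p,(\omega,a_{-i})),\omega)-u_i(\gamma(p,a),\omega)\big].
\]
Here $(\omega,a_{-i})$ is $a$ with its $i$th coordinate replaced by $\omega$. Thus $J$ is the attacker's payoff less what the nodes would each gain by switching their votes to the truth. Split it into two parts,
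\[
J_2(p;\omega,a)=\sum_{\sigma\in\Omega}p(\sigma)J(p;\omega,(\sigma,a_{-2})),\qquad J_1=J-J_2 .
\]
The part $J_2$ does not depend on the second coordinate of $a$, and $J_1$ averages to zero when that coordinate is drawn from $p$. For an additional vote $a_0\in\Omega$ and for $0\le i\le n$, put
\begin{align*}
G(p;a_0,a)&=J_1(p;a_1,(a_0,a_{-1}))+J_2(p;a_2,a),\\
G_i(p;a_0,\dots,a_i)&=\E\,G\big(p;a_0,(a_1,\dots,a_i,\xi_{i+1},\dots,\xi_n)\big).
\end{align*}
Note that $G_n=G$. The $J_1$ term vanishes from $G_0$ and $G_1$, so neither depends on $a_0$.

The mechanism has two further parameters, a number $K>0$ and a positive integer $L$. It runs as follows:
\begin{enumerate}
\item Simultaneously, each node $i$ sends a vote $a_i\in\Omega$ and a forecast $y_i\in\Delta(\Omega)$ whose coordinates are multiples of $1/L$. Node 1 also sends a spare vote $a_0$.
\item The outcome is drawn from $\gamma(y_1,a)$.
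\item With $y_{n+1}=y_1$, node $i$ receives the \textit{bet}
\[
L\sum_\sigma y_i(\sigma)\,G_i(y_{i+1};a_0,\dots,a_{i-1},\sigma).
\]
\item With $z_i=y_{i+1}-y_i$, node $i$ receives the \textit{agreement payment} $K\big(z_i(a_i)-\frac L2\|z_i\|^2\big)$, where the norm is Euclidean.
\item Nodes 1 and 2 receive the \textit{corrections} $J_1(y_2;a_1,(a_0,a_{-1}))$ and $J_2(y_1;a_2,a)$, respectively.
\end{enumerate}
Subtracting a constant turns all transfers into fines and changes no incentives.

\subsection{The Value of the Design Problem}

We can now state the main result.

\begin{proposition}\label{main}
In every finite environment with $n\ge2$,
\[
\Pi^*=\max_{p\in\Delta(\Omega)}\Psi(p).
\]
More precisely:
\begin{enumerate}
\item[(a)] Every mechanism $\Gamma$ satisfies $\sum_\omega p(\omega)\Pi_\omega(\Gamma)\ge\Psi(p)$ for every $p$.
\item[(b)] For every $\varepsilon>0$ there are $\beta,K,L$ for which the vote-and-forecast mechanism satisfies $\Pi_\omega\le\max_p\Psi(p)+\varepsilon$ in every state.
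\end{enumerate}
\end{proposition}

\begin{proof}
(a) For each $\omega$, let $\phi^\omega$ attain the minimum in (\ref{dual}). The mixture $\sum_\omega p(\omega)\phi_i^\omega$ is a Markov chain on the finite set $M_i$. Let $\nu_i$ be a stationary distribution of it. Independently draw $m_i\sim\nu_i$ for each $i$ and $\omega,\xi_1,\dots,\xi_n\sim p$. Then independently draw $m_i'\sim\phi_i^{\xi_i}(m_i)$ for each $i$.

The pairs $(\xi_i,m_i')$ are independent across nodes, and $m_i'\sim\nu_i$ by stationarity. Hence $m_{-i}$ and $m'_{-i}$ have the same law, and each is independent of $(\xi_i,m_i')$. It follows that
\[
\E\,U_i^\omega(\phi_i^\omega(m_i),m_{-i})=\E\,U_i^{\xi_i}(m_i',m_{-i})=\E\big[u_i(g(m'),\xi_i)+t_i(m')\big].
\]
Since $m$ and $m'$ have the same law,
\[
\E\,U_i^\omega(m)=\E\big[u_i(g(m'),p)+t_i(m')\big].
\]
The transfers cancel in the difference. The expression in braces in (\ref{dual}), evaluated at $\phi^\omega$, is at most $\Pi_\omega(\Gamma)$ for every $m$. Averaging over $\omega$ and $m$ gives
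\[
\sum_\omega p(\omega)\Pi_\omega(\Gamma)\ \ge\ \E\,W(g(m');p,\xi)\ \ge\ \Psi(p).
\]

(b) Choose $\beta$ with $\beta^{-1}\ln|X|\le\varepsilon/2$. By construction, $G_0(p)=\E J(p;\xi_0,\xi)$, where $\xi_0\sim p$ is independent of $\xi$. Exchanging $\xi_0$ with $\xi_i$ shows that
\[
\E\,u_i(\gamma(p,(\xi_0,\xi_{-i})),\xi_0)=\E\,u_i(\gamma(p,\xi),\xi_i).
\]
In the remaining terms of $J$, the state $\xi_0$ averages to $p$. Therefore
\begin{equation}\label{G0}
G_0(p)=\E\,W(\gamma(p,\xi);p,\xi)\le\Psi(p)+\varepsilon/2 .
\end{equation}

Fix the state $\omega$ and let $e_\sigma$ denote the point mass on $\sigma$. We use the following plan in (\ref{dual}). Node $i$ changes its vote to $\omega$. It also draws $\sigma\sim y_i$ and adds $\zeta_i=(e_{a_i}-e_\sigma)/L$ to its forecast, where $a_i$ is its old vote. Node 1 moreover replaces its spare vote by its old vote $a_1$. The new forecast is a permitted message, and $L\,\E\zeta_i=e_{a_i}-y_i$.

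Fix a message profile, and put $p=y_1$ and $\delta^2=\sum_i\|z_i\|^2$. Every forecast is within $\sqrt n\,\delta$ of $p$. The functions $\gamma$, $J_1$, $J_2$ and $G_i$ are bounded and Lipschitz in the forecast. The constants in $O(\cdot)$ below depend on the environment and on $\beta$, but not on $K$, $L$ or the profile. The gains from the plans come from four sources.

\textit{Outcomes.} Only node 1 moves the forecast used in step 2, and it does so by $O(1/L)$. So the attacker's payoff, less the sum of the gains from outcomes, is
\[
J(p;\omega,a)+O(1/L).
\]

\textit{Corrections.} After their respective deviations, nodes 1 and 2 receive $J_1(y_2;\omega,a)$ and $J_2(y_1;\omega,a)$. Their gains add up to
\[
J(p;\omega,a)-G(p;a_0,a)+O(\delta).
\]

\textit{Bets.} The coefficients in the bet of node $i$ do not depend on its own message. For node 1, this is because $G_1$ does not depend on $a_0$. The gain of node $i$ is thus
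\[
G_i(y_{i+1};a_0,\dots,a_i)-\sum_\sigma y_i(\sigma)G_i(y_{i+1};a_0,\dots,a_{i-1},\sigma),
\]
which equals $G_i(p;a_0,\dots,a_i)-G_{i-1}(p;a_0,\dots,a_{i-1})+O(\delta)$. The sum telescopes to
\[
G(p;a_0,a)-G_0(p)+O(\delta).
\]

\textit{Agreement payments.} The deviation of node $i$ changes $z_i$ to $z_i-\zeta_i$. Its gain is
\[
K\,\E\Big[z_i(\omega)-z_i(a_i)+L\langle z_i,\zeta_i\rangle-\zeta_i(\omega)-\tfrac L2\|\zeta_i\|^2\Big]\ \ge\ K\langle e_\omega-y_i,z_i\rangle-\frac{2K}{L}.
\]
Around the cycle, $\sum_iz_i=0$. Summing the identity $\|y_{i+1}\|^2-\|y_i\|^2=2\langle y_i,z_i\rangle+\|z_i\|^2$ gives $-\sum_i\langle y_i,z_i\rangle=\delta^2/2$. These gains therefore add up to at least $K\delta^2/2-2nK/L$.

Combining the four sources, the terms $J$ and $G$ cancel. For some constant $c$, the expression in braces in (\ref{dual}) is at most
\[
G_0(p)+c\delta-\frac K2\delta^2+\frac{c+2nK}{L}\ \le\ G_0(p)+\frac{c^2}{2K}+\frac{c+2nK}{L}.
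\]
Choose $K$, and then $L$, so that the last two terms total at most $\varepsilon/2$. Together with (\ref{G0}), this proves (b).
\end{proof}

The two halves have a common interpretation. The attacker can make play look as though each node had last responded to its own independently drawn state. Transfers are then useless on average, since money is worth the same in every state. Only the nodes' interest in the outcome remains. The mechanism shows that transfers can neutralize everything else the attacker might do, including any use of correlation. Three points follow.
\begin{itemize}
\item Challenge stages, appeals and escalating fines cannot improve on what one simultaneous round approaches.
\item The result describes all achievable guarantees. Profit ceilings $(c_\omega)_\omega$ can be approached if and only if $\sum_\omega p(\omega)c_\omega\ge\Psi(p)$ for all $p$. To see this, apply the proposition to $u_0(x,\omega)-c_\omega$.
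\item If nodes care only about rewards and fines, then $\Psi(p)=\min_xu_0(x,p)$. By the minimax theorem, no mechanism then beats the best fixed lottery.
\end{itemize}

\section{The Price of a False Chain}

\subsection{A Square-Root Law for Forks}

Consider a fork in which one of two chains must be confirmed:
\[
\Omega=X=\{0,1\},\qquad u_i(x,\omega)=v_i\one[x=\omega],\qquad u_0(x,\omega)=\theta\one[x\ne\omega].
\]
Here $v_i>0$ corresponds to the difference $H-D$ in Gans and Holden, and $\theta\ge0$ is the attacker's prize. Let $p$ now denote the probability of state 1, and put
\[
Z_p=\sum_iv_i(\xi_i-p),\qquad \kappa=\E|Z_{1/2}|.
\]
By H\"older's inequality and the bound $\E Z_{1/2}^4\le3(\E Z_{1/2}^2)^2$, the ratio $\kappa/(\sum_iv_i^2)^{1/2}$ lies between $1/(2\sqrt3)$ and $1/2$.

Security can also be measured by cost. For $q\in(0,\frac12]$, consider pairs of attacks, one in each state, that confirm the false chain with average probability at least $q$. Let $C_\Gamma(q)$ be the infimum of their average expected payment, and let $C^*(q)=\sup_\Gamma C_\Gamma(q)$. At $q=\frac12$ the ledger is no more accurate than a coin toss.

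\begin{proposition}\label{fork}
In the fork environment:
\begin{enumerate}
\item[(a)] $\Pi^*(\theta)=\frac\theta2-\min_{p\in[0,1]}\E\big|\theta(p-\frac12)+Z_p\big|$, and
\[
\frac\theta2-\kappa\ \le\ \Pi^*(\theta)\ \le\ \frac{\theta^2}{2(\theta+\kappa)}.
\]
Moreover, $\Pi^*(\theta)>0$ whenever $\theta\ge2\max_iv_i$.
\item[(b)] $C^*(q)=\sup_{\theta\ge0}\{\theta q-\Pi^*(\theta)\}$. In particular, $C^*(\frac12)=\kappa$ and $q^2\kappa/2\le C^*(q)\le2q\kappa$.
\item[(c)] Let $v_i=v$ for all $i$ and let $n\to\infty$. Then $\kappa\sim v\sqrt{n/2\pi}$. For positive prizes $\theta_n$, we have $\Pi^*(\theta_n)/\theta_n\to0$ if and only if $\theta_n/(v\sqrt n)\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Outcomes 1 and 0 have scores $\theta(1-p)-Z_p$ and $\theta p+Z_p$. Writing $Y_p=\theta(p-\frac12)+Z_p$ and $Y^-=\max\{-Y,0\}$,
\begin{equation}\label{psi}
\Psi(p)=\tfrac\theta2-\E|Y_p|=\theta(1-p)-2\,\E Y_p^- .
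\end{equation}
Proposition \ref{main} gives the formula, and $p=\frac12$ gives the lower bound.

For the upper bound, let $r=\min\{p,1-p\}$. Jensen's inequality gives $\Psi(p)\le\theta r$. Next, let $Z_p'$ be an independent copy of $Z_p$. Then $Z_p-Z_p'$ has the law of $\sum_iv_i\chi_is_i$, where the $s_i$ are uniform signs, the $\chi_i$ are Bernoulli with mean $2p(1-p)$, and all are independent. The triangle inequality, followed by Jensen's inequality in the $\chi_i$, gives
\[
\E|Y_p|\ge\tfrac12\E|Z_p-Z_p'|\ge p(1-p)\,\E\Big|\sum_iv_is_i\Big|=2p(1-p)\kappa\ge r\kappa .
\]
Thus $\Psi(p)\le\min\{\theta r,\ \theta/2-r\kappa\}\le\theta^2/(2(\theta+\kappa))$.

Finally, let $\theta\ge2\max_iv_i$ and $p=1-\delta$ with $\delta$ small. If no $\xi_i$ is zero, then $Y_p>0$. Exactly one is zero with probability $O(\delta)$, and then $Y_p\ge-\theta\delta$. Two or more are zero with probability $O(\delta^2)$. By (\ref{psi}), $\Psi(p)=\theta\delta-O(\delta^2)>0$.

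(b) By Proposition \ref{cost}, $C_\Gamma(q)$ is the least average total regret over pairs $(\mu_0,\mu_1)$ with average error at least $q$. Full support is no restriction here. Mixing both distributions with the uniform one, whose average error is $\frac12$, preserves the constraint. This is a feasible linear program, and duality gives
\[
C_\Gamma(q)=\sup_{\theta\ge0}\big\{\theta q-\tfrac12(\Pi_0(\Gamma)+\Pi_1(\Gamma))\big\},
\]
with profits evaluated at prize $\theta$. Since $\Psi(p)=\Psi(1-p)$, averaging Proposition \ref{main}(a) at $p$ and $1-p$ shows that $\frac12(\Pi_0+\Pi_1)\ge\Pi^*(\theta)$. By Proposition \ref{main}(b), this bound can be approached. Exchanging the suprema over $\Gamma$ and $\theta$ gives the formula for $C^*$.

As $\Psi(1)=0$, we have $\Pi^*(\theta)\ge\max\{0,\theta/2-\kappa\}\ge2q(\theta/2-\kappa)$. Hence $C^*(q)\le2q\kappa$. Taking $\theta=q\kappa$ and using $\Pi^*(\theta)\le\theta^2/(2\kappa)$ gives $C^*(q)\ge q^2\kappa/2$.

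For $q=\frac12$, let $p_\theta$ minimize $\E|Y_p|$. Then $\theta|p_\theta-\frac12|\le\E|Y_{p_\theta}|\le\kappa$. So along some sequence $\theta\to\infty$ we have $p_\theta\to\frac12$ and $\theta(p_\theta-\frac12)\to s$ for a finite $s$. It follows that $C^*(\frac12)\ge\E|s+Z_{1/2}|$. This is at least $\kappa$ because $Z_{1/2}$ is symmetric.

(c) The central limit theorem gives the estimate of $\kappa$; expectations converge because the normalized second moments are bounded. The upper bound in (a) then gives the `if' part. Conversely, suppose $\theta_n/(v\sqrt n)\to\lambda\in(0,\infty]$ along a subsequence. For fixed $p\in(0,1)$, (\ref{psi}) gives
\[
\Psi(p)/\theta_n\ \longrightarrow\ (1-p)-2\,\E\Big(p-\tfrac12+\lambda^{-1}\sqrt{p(1-p)}\,N\Big)^-,
\]
where $N$ is standard normal. The last term is exponentially small in $1/(1-p)$. The limit is therefore positive for $p$ close to 1.
\end{proof}

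Against a fixed coalition, Gans and Holden find that a fine above $\frac32\theta$ deters every attack. With bribery, no fine does so once the prize reaches twice the largest individual value. What a good mechanism can do is make successful attacks rare, and it can do this for prizes far larger than any one node's interest in the truth.

\subsection{Burning, Many Blocks and Personal Stakes}

The formula also prices three variations on the fork environment. The first is the Solomonic device of burning the disputed tokens or halting. The second is a large set of candidate blocks. The third lets the mechanism assign each node a personal claim whose worth depends on the truth.

\begin{proposition}\label{variants}
Let every node have the same value $v>0$.
\begin{enumerate}
\item[(a)] Add to the fork environment a halting outcome, whose value to each node does not depend on the state and whose value to the attacker is $\eta\in[0,\theta/4]$. Then
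\[
\Pi^*\ge\eta-v\sqrt{\pi n/2}\;e^{-\theta^2/(8nv^2)}.
\]
\item[(b)] Let $\Omega=X$ have $k\ge2$ elements, with $u_i=v\one[x=\omega]$, $u_0=\theta\one[x\ne\omega]$ and $\theta\ge v$. Then
\[
\theta-v-\frac{\theta+vn^2/2}{k}\le\Pi^*\le\theta-v .
\]
Letting a single node choose the block achieves the upper bound.
\item[(c)] Let $\Omega=\{0,1\}$ and $X=\{0,1\}^{n+1}$, with $u_i=v\one[x_i=\omega]$ and $u_0=\theta\one[x_0\ne\omega]$. Then $\Pi^*=\max\{\theta-nv,0\}/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The halting outcome has score $\eta$, so
\[
\Psi(\tfrac12)=\E\min\{\theta/2-|Z_{1/2}|,\ \eta\}\ge\eta-\int_{\theta/4}^\infty\Pr(|Z_{1/2}|>z)\,dz .
\]
Hoeffding's inequality bounds the integrand by $2e^{-2z^2/(nv^2)}$. Substitute $z=\theta/4+s$, use $z^2\ge\theta^2/16+s^2$, and integrate.

(b) Let $p$ be uniform and let $N_x$ count the draws equal to $x$. Then $\Psi(p)\ge\theta(1-1/k)-v\,\E\max_xN_x$. The maximum is at most one plus the number of pairs of equal draws, so its expectation is at most $1+n^2/(2k)$. A dictator's regret is $v$ times the probability of a false block, which gives the upper bound.

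(c) The minimization separates across coordinates and gives $\Psi(p)=\theta\min\{p,1-p\}-2nvp(1-p)$. This is symmetric about $\frac12$ and convex on $[0,\frac12]$. Its maximum is thus at $p=0$ or $p=\frac12$.
\end{proof}

Part (a) is a trade-off between safety and liveness. For large $n$ and $\theta\ge4v\sqrt{n\ln n}$, the attacker does almost as well in some state as if it could halt the chain for free. Part (b) says that when all false blocks are equally bad and there are very many of them, dictatorship is nearly optimal. If payoffs are instead additive across transactions, the designer can run a binary mechanism for each one. The bounds in (\ref{dual}) then add, and square-root security is restored for each transaction. Part (c) locates the source of the square root: the nodes share a single outcome. Personal stakes add up in full.

\subsection{Attackers Who Hold the Keys}

So far a node can always disobey and give up its bribe. Suppose instead that, before any instructions are drawn, nodes can irrevocably hand their keys to the attacker for lump sums of either sign. A node that declines plays against the unchanged strategies of the rest. To induce $\mu$, the attacker then pays node $i$ the amount $\max_{m_i'}\E_\mu[U_i^\omega(m_i',m_{-i})-U_i^\omega(m)]$.

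\begin{proposition}\label{keys}
Consider the fork environment with $v_i=v$ and $\theta>0$. Under every mechanism and for every $n$, an attacker who can buy keys in this way earns at least $\theta/2-\sqrt{\theta v}$ in some state.
\end{proposition}

\begin{proof}
By the minimax theorem, the profit is given by (\ref{dual}) with plans restricted to constant mixed strategies. Let $\tau_i^\omega$ be the minimizers. Put $\alpha=\theta/(2v)$ and draw $p\sim\mathrm{Beta}(\alpha,\alpha)$. Given $p$, draw $\omega,\xi_1,\dots,\xi_n$ independently from $\mathrm{Bernoulli}(p)$, and then independently draw $m_i\sim\tau_i^{\xi_i}$. Let
\[
\hat p=\E[\omega\mid\xi]=\frac{\alpha+\sum_i\xi_i}{2\alpha+n},\qquad d=\E|\hat p-\tfrac12|\le\sqrt{\mathrm{Var}(p)}=\frac1{2\sqrt{2\alpha+1}}.
\]
Exchanging $\omega$ and $\xi_i$ gives $\E U_i^\omega(\tau_i^\omega,m_{-i})=\E U_i^{\xi_i}(m)$, so the transfers cancel. Identify $g(m)$ with the probability of chain 1. The expected total gain is
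\[
v\,\E\Big[(2g(m)-1)\Big(\sum_i\xi_i-n\hat p\Big)\Big]=v\alpha\,\E\big[(2g(m)-1)(2\hat p-1)\big]\le\theta d .
\]
The false chain is confirmed with probability at least $\frac12-d$. The average profit is therefore at least $\theta/2-2\theta d\ge\theta/2-\sqrt{\theta v}$.
\end{proof}

The growth of security with $n$ thus depends on nodes keeping the ability to break their word to the attacker.

\section{A Two-Bit Mechanism to Resolve Forks}

The mechanism of Section 3 uses detailed knowledge of payoffs. Its transfers are large, and we have not shown that they vanish, or that the truth is always confirmed, when nobody attacks. We now return to non-negative bribes and remove these drawbacks for forks. We keep the order $v\sqrt n$, though not the optimal constant.

\subsection{The Mechanism}

The designer knows only that values lie in $[v,\bar v]$, with $v>0$. Fix $\varepsilon\in(0,1)$ with $n\ge16/\varepsilon$, and set
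\[
w=4\sqrt{n/\varepsilon},\qquad F=\varepsilon\bar v/2 .
\]
Note that $n\ge16$ and $4\sqrt n\le w\le n$. When a fork appears:
\begin{enumerate}
\item Each node simultaneously sends a vote $a_i\in\{0,1\}$ and a forecast $y_i\in\{0,1\}$. Let $d_i=a_i-y_i$. Call $S=\sum_id_i$ the \textit{surprise}, and let $S_{-i}=S-d_i$.
\item If all $2n$ bits agree, that chain is confirmed and nobody is fined. Otherwise there is a dispute.
\end{enumerate}
A \textbf{dispute} is settled without further messages:
\begin{enumerate}
\item With probability $1-\varepsilon$, the majority of the votes decides, with ties broken by a fair coin.
\item With probability $\varepsilon$, chain 1 is confirmed with probability $\frac12(1+\tanh(S/w))$, and chain 0 otherwise.
\item Node $i$ pays nothing if the $2n-2$ bits of the other nodes all agree. Otherwise it pays
\[
F\big[2-(2y_i-1)\tanh(S_{-i}/w)\big]\in[F,3F].
\]
\end{enumerate}
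No fine exceeds $\frac32\varepsilon\bar v$, and a node's fine never depends on its own vote. The rules are symmetric between the chains and do not involve $\theta$.

\begin{proposition}\label{unique}
Suppose the true chain $\omega$ is common knowledge and there is no attacker. Two rounds of elimination of strictly dominated strategies leave only $a_i=y_i=\omega$ for every $i$. The true chain is confirmed with certainty and no fines are paid.
\end{proposition}

\begin{proof}
Take $\omega=1$. The probability of chain 1 is strictly increasing in each $a_i$. This is clear within disputes, and it extends to the unanimous profiles because the probability in a dispute lies strictly between 0 and 1. Hence $(1,y_i)$ strictly dominates $(0,y_i)$.

Now let all votes be 1, and let $k$ other nodes forecast 0. If $k=0$, node $i$ is not fined, and only $y_i=1$ confirms chain 1 for certain. If $k\ge1$, choosing $y_i=1$ over $y_i=0$ saves $2F\tanh(k/w)$ in fines. By concavity, its cost through the outcome is at most
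\[
\frac{\varepsilon\bar v}2\big[\tanh((k+1)/w)-\tanh(k/w)\big]\le F\tanh(1/w).
\]
So $y_i=1$ is strictly better in both cases.
\end{proof}

\subsection{Robustness to Owned and Misinformed Nodes}

We now let the attacker own a set $A$ of nodes, whose messages it chooses and whose fines it pays. It may bribe the other nodes, which we call \textit{independent}. Its \textit{outlay} $B$ is the expected sum of its bribes and of the fines on $A$.

We also drop common knowledge. Each independent node privately knows a view $\sigma_i\in\{0,1\}$ and a value $v_i\in[v,\bar v]$, and it receives $v_i$ if chain $\sigma_i$ is confirmed. It is \textit{informed} if $\sigma_i=\omega$ and \textit{misinformed} otherwise. The state, views and values may have any joint distribution, and the attacker may observe them all.

\begin{proposition}\label{robust}
Suppose that, with probability one, at most $n/4$ independent nodes are misinformed and at least $w$ are informed. Then in every Bayes--Nash equilibrium of every attack,
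\[
\Pr(\text{the false chain is confirmed})\ \le\ 2\varepsilon+\frac{110\,B}{\varepsilon^{3/2}\,v\sqrt n}.
\]
In particular, if $\theta\le\varepsilon^{3/2}v\sqrt n/220$, any attack that does not make an expected loss succeeds with probability at most $4\varepsilon$.
\end{proposition}

\begin{proof}
As in Proposition \ref{cost}, the expected bribes are at least the expected total gain from any deviation plans of the independent nodes. Plans may now depend on a node's own view. Let $s=\max\{|A|-1,0\}$. At most one node escapes the fine in a dispute, since two exempt nodes would imply unanimity. The fines on $A$ in a dispute are thus at least $sF$. Let $E_1$ be the event that at least $n/2$ votes are false, and $E_2$ the event that $|S|\le w/2$.

\textit{Votes.} Consider the plans that replace $a_i$ by $\sigma_i$. Their gains are never negative. At the unanimous false profile, each informed node gains at least $\varepsilon v/2$, for a total of at least $w\varepsilon v/2$.

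Next consider a dispute in $E_1\cap E_2$. The slope of $\tanh$ exceeds $\frac25$ on $[-1,1]$, so each informed node that votes falsely gains at least $\varepsilon v/(5w)$. If its switch creates unanimity, the gain is only larger. There are at least $n/4-1-s$ such nodes. Since $F\ge\varepsilon v/(5w)$ and $n\ge16$, the total gain plus the fines on $A$ is at least
\[
\frac{\varepsilon v}{5w}\Big(\frac n4-1\Big)\ge\frac{3\varepsilon vn}{80w}.
\]
Because $w^2\ge n$, this bound also holds at the unanimous false profile. Taking expectations,
\begin{equation}\label{votes}
\Pr(E_1\cap E_2)\le\frac{80wB}{3\varepsilon vn}=\frac{320}{3}\cdot\frac{B}{\varepsilon^{3/2}v\sqrt n}.
\end{equation}

\textit{Forecasts.} Consider the plans that replace $y_i$ by $a_i$. In a dispute, this lowers the fine of node $i$ by
\[
2Fd_i\tanh\big((S-d_i)/w\big)\ \ge\ 2Fd_i\tanh(S/w)-2F/w .
\]
Unless the switch creates unanimity, it moves the probability of either chain by at most $\varepsilon/(2w)$, which costs the node at most $F/w$. At most one node's switch creates unanimity. That switch moves the probability by at most $\varepsilon$ and costs at most $2F$.

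Sum over independent nodes, using $|\sum_{i\in A}d_i|\le s+1$. The total gain is at least
\[
2FS\tanh(S/w)-2F(s+1)-3Fn/w-2F .
\]
Since $w\le n$, the total gain plus twice the fines on $A$ is at least $2FS\tanh(S/w)-7Fn/w$. This also holds at unanimous profiles, where the gains and $S$ are zero. Hence
\[
\E[S\tanh(S/w)]\le\frac BF+\frac{7n}{2w}.
\]
The quantity $S\tanh(S/w)$ is non-negative, and outside $E_2$ it exceeds $\frac w2\tanh\frac12>\frac{2w}9$. Markov's inequality gives
\begin{equation}\label{forecasts}
\Pr(\text{not }E_2)\le\frac{9B}{2Fw}+\frac{63n}{4w^2}\le\frac94\cdot\frac{B}{\varepsilon^{3/2}v\sqrt n}+\varepsilon .
\end{equation}

Outside $E_1$, the false chain is confirmed with probability at most $\varepsilon$. Adding this to (\ref{votes}) and (\ref{forecasts}) proves the first claim. An attack that makes no expected loss has $B\le\theta\Pr(\text{false})$, and substituting this proves the second.
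\end{proof}

Bribing an ordinary vote is cheap because the attacker can arrange a landslide. Here a landslide does not make the voters irrelevant, since their votes are also compared with the forecasts. If the surprise is small, each vote moves the outcome by an amount of order $1/\sqrt n$, and order $n$ false votes must be paid for. If the surprise is large, the nodes that were told to produce it hold information on which they could profitably bet, and they must be paid not to. For fixed $\varepsilon$, either route costs order $v\sqrt n$.

\section{Concluding Remarks}

Gans and Holden argued that mechanisms could make truthful consensus more reliable than voting does. We have determined how far this is possible against bribery when risk-neutral nodes know the truth. For a two-way fork, design raises the price of corruption from nothing to the order of $v\sqrt n$, and no finite mechanism raises it further. The price comes from the nodes' interest in the truth. The role of fines is to keep that interest relevant to their choices.

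Several questions remain. The exact formula allows unrestricted transfers, and we do not know the exact value under a given cap on fines or under general incomplete information. The constants in Proposition \ref{robust} are large and would need to be improved for practical use. Finally, Propositions \ref{variants}(c) and \ref{keys} point to two features outside the voting rule that matter a great deal: whether nodes hold personal stakes in the truth, and whether they can sign away their keys.

\newpage

\begin{thebibliography}{99}

\bibitem[Abreu and Matsushima(1992)]{am} Abreu, D. and Matsushima, H. (1992). Virtual implementation in iteratively undominated strategies: Complete information. \textit{Econometrica}, 60(5).

\bibitem[Al-Najjar and Smorodinsky(2000)]{as} Al-Najjar, N. and Smorodinsky, R. (2000). Pivotal players and the characterization of influence. \textit{Journal of Economic Theory}, 92(2).

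\bibitem[Banerjee et al.(2025)]{bcs} Banerjee, S., Chen, Y.-C., and Sun, Y. (2025). Correlated equilibrium implementation: Navigating toward social optima with learning dynamics. arXiv:2506.03528.

\bibitem[Brooks and Du(2024)]{bd} Brooks, B. and Du, S. (2024). On the structure of informationally robust optimal mechanisms. \textit{Econometrica}, 92(5).

\bibitem[Budish et al.(2024)]{blr} Budish, E., Lewis-Pye, A., and Roughgarden, T. (2024). The economic limits of permissionless consensus. \textit{ACM Conference on Economics and Computation}.

\bibitem[Buterin(2015)]{buterin} Buterin, V. (2015). The P + epsilon attack. Ethereum Foundation Blog.

\bibitem[Chen et al.(2023)]{chksw} Chen, Y.-C., Holden, R., Kunimoto, T., Sun, Y., and Wilkening, T. (2023). Getting dynamic implementation to work. \textit{Journal of Political Economy}, 131(2).

\bibitem[Dal B\'o(2007)]{dalbo} Dal B\'o, E. (2007). Bribing voters. \textit{American Journal of Political Science}, 51(4).

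\bibitem[Eidenbenz et al.(2007)]{eosw} Eidenbenz, R., Oswald, Y. A., Schmid, S., and Wattenhofer, R. (2007). Manipulation in games. \textit{International Symposium on Algorithms and Computation}.

\bibitem[Eliaz(2002)]{eliaz} Eliaz, K. (2002). Fault tolerant implementation. \textit{Review of Economic Studies}, 69:589--610.

\bibitem[Gans and Holden(2022)]{gh} Gans, J. S. and Holden, R. (2022). Mechanism design approaches to blockchain consensus. arXiv preprint, June 2022.

\bibitem[Hart and Schmeidler(1989)]{hs} Hart, S. and Schmeidler, D. (1989). Existence of correlated equilibria. \textit{Mathematics of Operations Research}, 14(1).

\bibitem[Karakostas et al.(2024)]{kkz} Karakostas, D., Kiayias, A., and Zacharias, T. (2024). Blockchain bribing attacks and the efficacy of counterincentives. arXiv:2402.06352.

\bibitem[Louis-Sidois and Musolff(2024)]{lm} Louis-Sidois, C. and Musolff, L. (2024). Buying voters with uncertain instrumental preferences. \textit{Theoretical Economics}, 19:1305--1349.

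\bibitem[Maskin(1999)]{maskin} Maskin, E. (1999). Nash equilibrium and welfare optimality. \textit{Review of Economic Studies}, 66(1).

\bibitem[Monderer and Tennenholtz(2004)]{mt} Monderer, D. and Tennenholtz, M. (2004). K-implementation. \textit{Journal of Artificial Intelligence Research}, 21.

\bibitem[Moore and Repullo(1988)]{mr} Moore, J. and Repullo, R. (1988). Subgame perfect implementation. \textit{Econometrica}, 56(5).

\bibitem[Mouallem et al.(2026)]{mbej} Mouallem, M., Breidenbach, L., Eyal, I., and Juels, A. (2026). Resilient alerting protocols for blockchains. arXiv:2602.10892.

\bibitem[Myerson(1997)]{myerson} Myerson, R. (1997). Dual reduction and elementary games. \textit{Games and Economic Behavior}, 21.

\bibitem[Nau and McCardle(1990)]{nm} Nau, R. and McCardle, K. (1990). Coherent behavior in noncooperative games. \textit{Journal of Economic Theory}, 50(2).

\bibitem[Penrose(1946)]{penrose} Penrose, L. S. (1946). The elementary statistics of majority voting. \textit{Journal of the Royal Statistical Society}, 109(1).

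\bibitem[Prelec et al.(2017)]{psm} Prelec, D., Seung, H. S., and McCoy, J. (2017). A solution to the single-question crowd wisdom problem. \textit{Nature}, 541.

\bibitem[Sauerberg and Oesterheld(2024)]{so} Sauerberg, N. and Oesterheld, C. (2024). Computing optimal commitments to strategies and outcome-conditional utility transfers. arXiv:2402.06626.

\bibitem[W\"uthrich et al.(2023)]{wyp} W\"uthrich, M., York, M., and Parkes, D. C. (2023). Belief elicitation from agents with competing incentives. arXiv:2302.14122.

\end{thebibliography}

\end{document}
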